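# A Scalar Reward Suffices: Smoothed Analysis of Policy Learning for Confounded Contextual Bandit with Missing Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline policy learning with an instrumental variable when the $d$-dimensional context is missing not at random. Existing guarantees ask one scalar reward to stand in for the whole context through a bridge function. We determine what happens for a typical smooth instance. For $d\ge2$, apart from a trivial affine case, almost no instance has a bridge function. Nevertheless, after an arbitrarily small random change in the shape of the reward noise, a convex program learns the optimal policy of any regular instance at rate $T^{-\alpha/(2\alpha+2d(s+1))}$. Here $s$ is the smoothness of the reward density and $\alpha$ that of the mean rewards and context densities. A matching lower bound holds for every shape of the noise. If the instrument is independent of the error, and not only mean independent, learning typically reduces to ordinary regression on the complete cases. Our main tool is an exact formula for the generic degree of ill-posedness of a smooth kernel. It also gives the minimax rate of nonparametric instrumental regression for smoothed designs with any number of instruments, including one.

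## 1 Introduction

Logged decisions are often confounded, and the contexts in which they were made are often lost for reasons that depend on those contexts. An instrumental variable (IV) removes confounding if the first stage, the law of the action given the context and the instrument, is known. When the chance of recording a context depends on the action, the complete cases give the wrong first stage.

Chen, Wang, Wang and Yang (2023), henceforth CWWY, repair this with the distribution of the reward. Their CAP algorithm assumes a bridge function: a function of the reward whose conditional mean equals the causal effect at every context. This leaves two difficulties. The first is dimension: a reward is one number and a context has many coordinates. The second is that bridge, completeness and ill-posedness conditions are assumed, and nothing indicates which values of their parameters a typical law has. We therefore ask:

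> *For a typical smooth instance, can one scalar reward make up for a missing $d$-dimensional context, and at what statistical cost?*

It can, and the cost can be computed exactly. We use "typical" in two senses. In smoothed analysis, an arbitrary instance receives a small random perturbation. Ours changes only the shape of the reward noise, so the causal effects, optimal policy, first stage and missingness mechanism stay fixed. In the sense of prevalence, a property holds for almost every element of a function space.

We make three contributions.

**First,** we show that a typical $s$-smooth kernel between a $d$-dimensional and a $d'$-dimensional variable is ill-posed of degree exactly
$$\beta=\frac d2+s\max\Big\{1,\frac d{d'}\Big\},\tag{1}$$
and that no $s$-smooth kernel does better. In particular, a scalar reward typically identifies the law of the missing contexts, although for $d\ge2$ the bridge function typically does not exist.

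**Second,** for a mean-independent instrument we prove matching upper and lower bounds of order $T^{-\alpha/(2\alpha+2\beta+d)}$ on the sub-optimality. No completeness, bridge or source condition is assumed. The same rate is exact for nonparametric IV regression.

**Finally,** for a fully independent instrument, which is what CWWY assume, we remove the ill-posedness altogether. Smoothed instances are learned at the rate of ordinary regression, for any context space and without smoothness of the missingness mechanism.

### 1.1 Related Works

**Missing covariates.** Using the outcome to recover covariates missing not at random goes back to Ding and Geng (2014) and Yang, Wang and Ding (2019), who assume a rank or completeness condition. Li, Miao and Tchetgen Tchetgen (2023) identify mean functionals from a bridge-type equation. Zuo et al. (2026) identify conditional effects under general missingness but without hidden confounding. Chen, Simchi-Levi and Xiong (2026) give bounds when completeness fails.

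**Ill-posed inverse problems.** Hall and Horowitz (2005) and Chen and Reiss (2011) derive minimax rates for an assumed degree of ill-posedness. Qualitative genericity of completeness was studied by Andrews (2017), Chen, Chernozhukov, Lee and Newey (2014) and Loh (2023). The second of these papers stresses that its result does not control the strength of identification. To our knowledge, the exponent (1) and the resulting rates are new. The extra identifying power of independent instruments is known in other models (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Loh, 2019). There the first stage is observed, whereas here it is not.

**Techniques.** Smoothed analysis is due to Spielman and Teng (2004). Our stability estimate is in the spirit of prevalent Hölder embeddings (Hunt and Kaloshin, 1999) and recovery from random information (Hinrichs et al., 2021). The additional issue here is an arbitrary base kernel that may be much larger than the perturbation. The lower bound uses the covering idea of Yang and Barron (1999).

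### 1.2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ or operator norm, and $\|\cdot\|_\alpha$ for the norm of the Sobolev space $H^\alpha([0,1]^d)$. Throughout, $s>0$ is not an integer and $C^s$ is the Hölder space. Constants $C,c>0$ depend only on dimensions, smoothness indices and the fixed quantities in the assumptions. They never depend on the sample size $T$ or the perturbation size $\sigma$. Appendix C states the standard facts (F1)–(F4) that we use.

**Prevalence.** A subset of a Banach space is *shy* if it lies in a Borel set all of whose translates are null for one compactly supported probability measure. "Almost every" means outside a shy set. Shy sets have empty interior and are closed under countable unions (Hunt, Sauer and Yorke, 1992). Closed affine subspaces are handled by translation.

### 1.3 Roadmap

§2 sets up the model and the perturbation. §3 treats identification, §4 gives the algorithm, and §5 states the matching bounds. §6 covers independent instruments and §7 covers IV regression. Proofs are in the appendices.

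## 2 Problem Formulation

### 2.1 Observational Process

Each of $T$ i.i.d. trials generates a context $X\in[0,1]^d$, an instrument $Z\in\{0,1\}$, an action $A\in\{0,1\}$ and a reward
$$Y=f(X,A)+\epsilon\in[0,1],\qquad \mathbb E[\epsilon\mid X]=0.$$
The error carries the hidden confounder, so $A$ may depend on $\epsilon$ arbitrarily. Following CWWY, we call $f$ the conditional average treatment effect (CATE). We distinguish two notions of a valid instrument:
$$\text{(M)}\quad\mathbb E[\epsilon\mid X,Z]=0,\qquad\qquad\text{(I)}\quad\epsilon\perp Z\mid X.$$
CWWY assume (I), while the equations solved by CAP use only (M). We work under (M) until §6.

**Missingness mechanism.** We observe $(Z,A,Y,R)$, and we observe $X$ only if $R=1$. We assume $R\perp Y\mid(X,A,Z)$. CWWY also let $Z$ be lost with a probability depending on $(X,Z)$. Discarding those trials changes only the law of $(X,Z)$, so this case is included.

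For each pair $(a,z)$, let $k_{az}(x,\cdot)$ be the density of $Y$ given $(x,a,z)$, with mean $\mu_{az}(x)$. Let
$$u_{az}(x)=p(x,a,z,R=1),\qquad m_{az}(x)=p(x,a,z,R=0).$$
Put $t_z=\sum_a(u_{az}+m_{az})$. The first stage is $p_z=(u_{1z}+m_{1z})/t_z$. The contrast $\tau=f(\cdot,1)-f(\cdot,0)$ satisfies
$$(p_1-p_0)\tau=\bar y_1-\bar y_0,\qquad \bar y_z=p_z\mu_{1z}+(1-p_z)\mu_{0z}.\tag{2}$$
Conversely, any $(k,u,m)$ with $p_1-p_0$ bounded away from zero defines an instance satisfying (M), through (2) and $f(\cdot,0)=\bar y_0-p_0\tau$.

**Assumption 2.1 (Regularity).** Let $\alpha>d/2$ and $L\ge2$. For all $(a,z)$:

(i) $\|k_{az}\|_{C^s}\le L$, $k_{az}\ge1/L$ and $\|\mu_{az}\|_\alpha\le L$;

(ii) $\|u_{az}\|_\alpha,\|m_{az}\|_\alpha\le L$, $u_{az}\ge1/L$ and $p_1-p_0\ge1/L$.

Let $\mathcal I_L(k)$ be the set of instances with kernels $k=(k_{az})$ that satisfy (ii). The assumption does not require the reward to carry any information about the context.

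### 2.2 Interventional Process

At deployment the context is observed and has density $\tilde p$. The loss of a policy $\pi$ is
$$\mathrm{SubOpt}(\pi)=\int\Big(\max_af(x,a)-\sum_a\pi(a\mid x)f(x,a)\Big)\tilde p(x)\,dx.$$

### 2.3 Smoothed Instances

We define the perturbation for kernels on $[0,1]^d\times[0,1]^{d'}$. The bandit has $d'=1$. Put $q=\min\{d,d'\}$, so that $\beta=d/2+sd/q$.

Fix $b\in C_c^\infty((0,1)^d)$ with $b\ge0$ and $\|b\|=1$. For dyadic $h$, let $B_h=(b_i)$ list the $L^2$-normalized copies of $b$ on the dyadic cubes of side $h$. They are orthonormal. Scaling and interpolation between integer orders give
$$\Big\|\sum_ia_ib_i\Big\|_\alpha\le Ch^{-\alpha}|a|.\tag{3}$$

Fix a Daubechies wavelet $\psi\in C^{\lceil s\rceil}$ orthogonal to polynomials of degree at most $\lceil s\rceil$. For $\ell$ at least a large constant $\ell_0$, let $\Psi_\ell(y)$ list the products $\prod_{i\le q}2^{\ell/2}\psi(2^\ell y_i-j_i)$, $j\in\mathbb Z^q$, whose factors are supported in $[0,1]$. These are orthonormal, also across levels. Let $J_\ell$ be their number, and put $h_\ell=2^{-\lfloor\ell q/d\rfloor}$ and $N_\ell=h_\ell^{-d}$. Then $J_\ell\asymp N_\ell\asymp2^{\ell q}$ and $|\Psi_\ell(y)|^2\le CJ_\ell$.

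Let $\Xi_\ell$ be independent $J_\ell\times N_\ell$ matrices of independent random signs. For amplitudes $\sigma_\ell\in(0,1]$, define
$$G(x,y)=\sum_{\ell\ge\ell_0}\frac{\sigma_\ell2^{-\ell s}}{\sqrt{J_\ell N_\ell}}\,\Psi_\ell(y)^\top\Xi_\ell B_{h_\ell}(x).\tag{4}$$
The derivatives of order $r\le\lceil s\rceil$ of the $\ell$-th term are bounded by $C\sigma_\ell2^{-\ell(s-r)}$. Splitting the sum at $2^{-\ell}\approx t$ for an increment of length $t$ gives
$$\|G\|_{C^s}\le C\sup_\ell\sigma_\ell.\tag{5}$$

The *$\sigma$-smoothing* of a kernel $k^0$ is $k^0+G$ with $\sigma_\ell\equiv\sigma$. We always take $\sigma$ small enough that $|G|\le1/(2L)$. Since $G(x,\cdot)$ is orthogonal to affine functions, smoothing the four reward kernels gives a valid instance with the same $\mu,u,m$ and $f$.

## 3 Causal Identification of CATE

For a kernel $k$, write
$$Km(y)=\int k(x,y)m(x)\,dx,\qquad K_\ell m=\int\Psi_\ell(y)\,Km(y)\,dy\in\mathbb R^{J_\ell}.$$
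The complete cases identify $k_{az}$ and $u_{az}$. By (2), it remains to find $m_{az}$, of which the incomplete cases reveal only $K_{az}m_{az}$. A function of $d$ variables must thus be recovered from a function of one.

### 3.1 Bridge Functions Typically Do Not Exist

The integral equation system of CWWY is solvable only if $K_{az}^*\varphi=f(\cdot,a)$ for some $\varphi$. Let $\mathcal K_\mu$ be the affine space of $k\in C^s([0,1]^{d+1})$ with $\int k\,dy=1$ and $\int yk\,dy=\mu$. The positive kernels form an open subset of it, and varying $k_{az}$ within $\mathcal K_{\mu_{az}}$ leaves $f$ fixed.

**Theorem 3.1 (No bridge function).** Let $d\ge2$, and let $g\in L^2$ lie outside $\mathrm{span}\{1,\mu\}$. For almost every $k\in\mathcal K_\mu$, the equation $K^*\varphi=g$ has no solution $\varphi\in L^2([0,1])$.

*Proof.* See §A.2.

### 3.2 The Generic Degree of Ill-Posedness

Identification survives nonetheless. The next result allows any $d,d'\ge1$ and any $\alpha>0$.

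**Theorem 3.2 (Quantitative generic completeness).** Let $\|k^0\|_{C^s}\le L$ and $k=k^0+G$.

(i) For each $\ell\ge\ell_0$, with probability at least $1-C\exp(-ch_\ell^{-d})$, every $m\in H^\alpha$ satisfies
$$\|m\|\le C\sigma_\ell^{-1}\big(h_\ell^{-\beta}|K_\ell m|+h_\ell^\alpha\|m\|_\alpha\big).\tag{6}$$

(ii) Consider the property that, for some finite $C_k$,
$$\|m\|\le C_k\|Km\|^\vartheta\quad\text{whenever }\|m\|_\alpha\le1.\tag{7}$$
The $\sigma$-smoothing of $k^0$ almost surely satisfies (7) with $\vartheta=\alpha/(\alpha+\beta)$. Almost every kernel in $C^s$, and almost every kernel in $\mathcal K_\mu$, satisfies (7) for all $0<\vartheta<\alpha/(\alpha+\beta)$.

(iii) No kernel in $C^s$ satisfies (7) with $\vartheta>\alpha/(\alpha+\beta)$.

*Proof.* See §A.1.

By (ii), a typical scalar reward determines $m_{az}$ within $H^\alpha$. Equation (2) then determines the CATE.

**An understanding of Theorem 3.2 in the matrix form.** Let $d'=1$. Resolving contexts at scale $h$ involves $N=h^{-d}$ unknowns, so it needs about $N$ features of the reward. At that frequency an $s$-smooth kernel has Hilbert–Schmidt norm $O(N^{-s})$. Spread evenly over $N$ directions, this gives singular values of order $N^{-s-1/2}=h^\beta$. No kernel can do better than an even spread. A random matrix achieves it, and the base kernel can be large in only a fraction of the directions.

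## 4 Estimation

Let $\rho_{az}=m_{az}/u_{az}$ be the odds of missingness and let $v_{az}=\mu_{az}u_{az}$. By (2),
$$\Delta:=t_0\sum_a(1+\rho_{a1})v_{a1}-t_1\sum_a(1+\rho_{a0})v_{a0}=t_0t_1(p_1-p_0)\tau,\tag{8}$$
where $t_z=\sum_a(1+\rho_{az})u_{az}$. Thus $\Delta$ is a polynomial in $(\rho,u,v)$ with the sign of $\tau$. By (F2), some $L'$ depending on $L$ bounds $\|\rho_{az}\|_\alpha$ and $\sup u_{az}$. Write $\mathbb E_T$ for the sample mean and $1_{az}=1\{A=a,Z=z\}$.

> **Algorithm 1 (Policy learning by reweighting).**
>
> 1. Choose $\ell$ with $h=h_\ell\asymp T^{-1/(2\alpha+2\beta+d)}$.
> 2. Let $\hat\rho_{az}$ minimize $|\hat r_{az}(\rho)|$ over $\|\rho\|_\alpha\le L'$, where $\hat r_{az}(\rho)=\mathbb E_T[1_{az}\{R\rho(X)-(1-R)\}\Psi_\ell(Y)]$.
> 3. Let $(e_i)$ be an orthonormal basis of the piecewise polynomials of degree $\lceil\alpha\rceil$ on cubes of side $h$. Set $\hat u_{az}=\sum_i\mathbb E_T[1_{az}Re_i(X)]e_i$ and $\hat v_{az}=\sum_i\mathbb E_T[1_{az}RYe_i(X)]e_i$, both clipped to $[0,L']$.
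> 4. Form $\hat\Delta$ from $(\hat\rho,\hat u,\hat v)$. Return the policy $\hat\pi$ that plays $1\{\hat\Delta(x)>0\}$.

Since $H^\alpha$ is a reproducing kernel Hilbert space, Step 2 is a convex quadratic problem in at most $T$ variables. The algorithm is given neither the kernel nor the perturbation.

## 5 Theoretical Results

Put $\gamma=\alpha/(2\alpha+2\beta+d)$. For a scalar reward,
$$\gamma=\frac{\alpha}{2\alpha+2d(s+1)}.$$

**Theorem 5.1 (Sub-optimality on smoothed instances).** Let $k^0$ satisfy Assumption 2.1(i), and let $k$ be its $\sigma$-smoothing. With probability at least $1-C\exp(-cT^{d\gamma/\alpha})$ over the perturbation, Algorithm 1 satisfies
$$\sup_{\mathcal I_L(k)}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le C\sigma^{-1}\|\tilde p\|\,T^{-\gamma}.$$

*Proof.* See §B.1.

**Theorem 5.2 (Lower bound for every noise shape).** Let $(k,u,m)$ satisfy Assumption 2.1. Suppose that on some dyadic cube $Q$ we have $\tau=0$, and that $|\mu_{11}-\mu_{01}|$, $m_{01}$, $m_{11}$ and $\tilde p$ are at least $1/L$ there. Then for all large $T$,
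$$\inf_{\hat\pi}\sup_{\mathcal I_{2L}(k)}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge cT^{-\gamma}.$$
This holds even if the learner is given $k$, $u$ and the law of $(X,Z)$.

*Proof.* See §B.2.

**Significance of the main theorems.** The hypothesis on $Q$ says that confounding, missingness and a close decision occur together somewhere. For example, take constant $u,m>0$ with $p_0=1/4$ and $p_1=3/4$, and take $\mu_{az}=1/2+(a-p_z)/10$. The hypothesis involves the kernels only through their means, so smoothing preserves it. For every such instance, the minimax rate after smoothing is almost surely exactly $T^{-\gamma}$, with no logarithmic gap.

**Implications of the main theorems.** Accuracy $\varepsilon$ takes order $\varepsilon^{-2-2d(s+1)/\alpha}$ trials, against $\varepsilon^{-2-d/\alpha}$ for ordinary regression. If the reward density is infinitely differentiable, Theorem 5.2 applies for every $s$, and no polynomial rate is possible under (M).

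## 6 Extension to Independent Instruments

The alternatives behind Theorem 5.2 satisfy (M) but need not satisfy (I). Under (I), the first stage can typically be read off from the complete cases. In this section the context space is arbitrary, $Y$ is real, $A\in\{0,\dots,n\}$, and $Z$ is still binary.

**Assumption 6.1.** Condition (I) holds, and $\tau_a=f(\cdot,a)-f(\cdot,0)$ takes values in $[-1,1]$. On a fixed open interval $I$, we have $\mathbb P(\epsilon\in de,A=a\mid x,z)\ge de/L$ for all $a,x,z$.

**Perturbation.** We need a perturbation that preserves (I). Let $D=3n$ and fix distinct frequencies $\nu_1,\dots,\nu_D\in[1/2,1]$. The functions $1,e,\cos\nu_je,\sin\nu_je$ are linearly independent on $I$. Hence there is a real-linear map $\eta\mapsto H_\eta$ from $\mathbb C^D$ to $C_c^\infty(I;\mathbb R)$ with
$$\int H_\eta=\int eH_\eta(e)\,de=0,\qquad\int \exp(i\nu_je)H_\eta(e)\,de=\eta^j.$$
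Independently for each $j$, draw $(\eta^j_{az})_{a,z}$ uniformly from the unit ball of
$$E=\Big\{\eta\in\mathbb C^{2(n+1)}:\sum_a\eta_{a1}=\sum_a\eta_{a0}\Big\}.$$
Add $\sigma H_{\eta_{az}}(e)\,de$ to $\mathbb P(\epsilon\in de,A=a\mid x,z)$. For small $\sigma\le1$ the result is a probability law satisfying (I), with the same CATE, first stage and missingness mechanism.

**Algorithm.** Let $\chi_{az}(x)\in\mathbb C^D$ have coordinates $\mathbb E[\exp(i\nu_jY)\mid x,a,z]$. This is a regression function of the complete cases. Let $\Theta$ be the $D$-dimensional convex set of pairs $\theta=(\bar p,\bar\tau)$, where $\bar p(\cdot\mid0)$ and $\bar p(\cdot\mid1)$ are distributions on actions, $\bar\tau_0=0$ and $|\bar\tau_a|\le1$. Define $M_x:\Theta\to\mathbb C^D$ by
$$M_x^j(\theta)=\sum_{a,z}(2z-1)\,\bar p(a\mid z)\exp(-i\nu_j\bar\tau_a)\,\chi^j_{az}(x).$$
By (I), $M_x$ vanishes at the true first stage and contrasts, which we denote by $\theta_x$.

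> **Algorithm 2 (Policy learning from complete cases).**
>
> 1. Estimate each $\chi_{az}$ by any regression method on the complete cases, and form $\hat M_x$.
> 2. At context $x$, take a measurable minimizer $\hat\theta_x$ of $|\hat M_x|$ over $\Theta$. Play the action with the largest fitted contrast.

Regard $u_{az}$ and $\tilde p$ as measures, with $\tilde p\ll u_{az}$. Define the coverage coefficients and regression errors by
$$\Lambda_{az}^2=\int\Big(\frac{d\tilde p}{du_{az}}\Big)^2du_{az},\qquad\mathcal E_{az}^2=\mathbb E\int|\hat\chi_{az}-\chi_{az}|^2du_{az}.$$

**Theorem 6.2 (Reduction to regression).** Perturb any instance satisfying Assumption 6.1 as above. Almost surely, $\theta_x$ is the only zero of $M_x$ for $\tilde p$-almost every $x$. With expectations over both the perturbation and the data, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le C\sigma^{-2}\sum_{a,z}\Lambda_{az}\mathcal E_{az}.$$
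The constant depends on neither the context space nor the missingness mechanism.

*Proof.* See §B.3.

**A comparison to CAP.** Theorem 6.2 needs no bridge function, no completeness of the instrument and no compatible test class. With bounded $\Lambda_{az}$, (F4) gives the rate $\sqrt{\dim V/T}$ when the real and imaginary parts of the $\chi_{az}^j$ lie in a linear space $V$. If they are instead bounded in $H^\alpha$ and the $u_{az}$ have bounded densities, (F1) and (F4) give the ordinary rate $T^{-\alpha/(2\alpha+d)}$.

## 7 Application: Nonparametric IV Regression with Few Instruments

Suppose that we observe $T$ i.i.d. copies of $(X,Z,Y)$, with $X\in[0,1]^d$, $Z\in[0,1]^{d'}$ and $\mathbb E[Y-g(X)\mid Z]=0$. Let $\alpha>d/2$. Let $X$ have density $u\ge1/L$ with $\|u\|_\alpha\le L$, and let $k(x,\cdot)$ be the density of $Z$ given $X=x$. For this design, let $\mathcal R_T(k)$ be the minimax value of $\mathbb E\|\hat g-g\|^2$ over laws with $\|g\|_\alpha\le L$ and $\mathbb EY^2\le L$.

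**Corollary 7.1.** Let $k^0\ge1/L$ be a conditional density with $\|k^0\|_{C^s}\le L$. Then $\mathcal R_T(k^0)\ge cT^{-2\gamma}$ for large $T$. For its $\sigma$-smoothing $k$, almost surely for all large $T$,
$$cT^{-2\gamma}\le\mathcal R_T(k)\le C\sigma^{-2}T^{-2\gamma},\qquad\gamma=\frac{\alpha}{2\alpha+2d+2s\max\{1,d/d'\}}.$$
The estimator attaining the upper bound does not know the design.

*Proof.* See §B.4.

For smoothed designs, having fewer instruments than regressors changes only the exponent, and instruments beyond the $d$-th do not improve it.

## 8 Conclusion

A scalar reward typically compensates for a missing context of any dimension. Under mean independence the price is the exponent (1). Under full independence, regression rates are attainable.

These results have limits. They do not certify any particular law, and structured families can be exceptional, such as kernels that depend on a multivariate context through one linear index. They also need rewards with a continuous component and coverage of every action at the target contexts. The rate for $\alpha\le d/2$ remains open.

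## A Proof of the Identification Results

### A.1 Proof of Theorem 3.2

**Part I.** Fix $\ell$ and drop it from $h,J,N,\Xi$. Put $\lambda=2^{-\ell s}N^{-1/2}\asymp h^\beta$. Let $Sm=\int B_hm\in\mathbb R^N$, so that $\|S\|\le1$. Orthogonality across levels gives
$$K_\ell=K_\ell^0+\sigma_\ell\lambda J^{-1/2}\,\Xi S.$$

*Step 1: an approximating subspace.* Let $V$ be the piecewise polynomials of degree $\lceil\alpha\rceil$ on dyadic cubes of side $Mh$, where $M$ is a large constant power of two. We may assume $Mh\le1$, since otherwise the probability bound is vacuous for large $C$. We have $\dim V\le CM^{-d}J$ with $C$ independent of $M$.

For $v\in V$, let $\bar v$ be its average on each cube of side $h$. Poincaré's inequality and the equivalence of norms on polynomials give $\|v-\bar v\|\le CM^{-1}\|v\|$. Also $|S\bar v|=(\int b)\|\bar v\|$. For large $M$ we therefore have $\dim V\le J/4$ and
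$$|Sv|\ge\tfrac12\Big(\int b\Big)\|v\|\qquad(v\in V).\tag{9}$$

*Step 2: removing the base kernel.* Taylor expansion in $y_1$ and the vanishing moments of $\psi$ bound each coordinate of $\int k^0(x,y)\Psi_\ell(y)\,dy$ by $C2^{-\ell s}J^{-1/2}$. Hence $\|K_\ell^0\|_{\rm HS}\le C2^{-\ell s}$.

Let $P$ be the orthogonal projection of $\mathbb R^J$ onto the vectors orthogonal both to $K_\ell^0V$ and to the first $\lfloor J/4\rfloor$ left singular vectors of $K_\ell^0$. It is deterministic, and
$$\operatorname{rank}P\ge J/2,\qquad PK_\ell^0V=0,\qquad\|PK_\ell^0\|\le2J^{-1/2}\|K_\ell^0\|_{\rm HS}\le C\lambda.\tag{10}$$

*Step 3: the random part.* By (F3), $\|\Xi\|\le C_1\sqrt J$ except with probability $2e^{-J}$. For a fixed unit vector $w$, the coordinates of $\Xi w$ are independent, centered, of variance one and uniformly sub-Gaussian. So (F3) also gives
$$\mathbb P\big(|P\Xi w|<\sqrt J/3\big)\le2e^{-c_1J}.$$
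Neither $C_1$ nor $c_1$ depends on $M$.

The unit sphere of $SV$ has a $(6C_1)^{-1}$-net of size at most $(1+12C_1)^{\dim V}$. Fix $M$ so large that this is at most $e^{c_1J/2}$. A union bound shows that, with probability at least $1-Ce^{-cJ}$,
$$\|\Xi\|\le C_1\sqrt J\quad\text{and}\quad|P\Xi w|\ge\sqrt J|w|/6\quad\text{for all }w\in SV.\tag{11}$$

*Step 4: conclusion.* By (9)–(11), $\|PK_\ell\|\le C\lambda$, and $|PK_\ell v|\ge c\sigma_\ell\lambda\|v\|$ for $v\in V$. Let $v$ be the projection of $m$ onto $V$. Then
$$c\sigma_\ell\lambda\|v\|\le|K_\ell m|+C\lambda\|m-v\|.$$
By (F1), $\|m-v\|\le Ch^\alpha\|m\|_\alpha$. The triangle inequality gives (6).

**Part II.** By the Borel–Cantelli lemma, almost surely (6) holds for all $\ell$ beyond some $\ell_1$. Let $\|m\|_\alpha\le1$. Bessel's inequality gives $|K_\ell m|\le\|Km\|$.

Take $\sigma_\ell\equiv\sigma$. If $Km=0$, letting $\ell\to\infty$ gives $m=0$. If $0<\|Km\|\le h_{\ell_1}^{\alpha+\beta}$, choosing $h_\ell\asymp\|Km\|^{1/(\alpha+\beta)}$ gives (7). For larger $\|Km\|$, (7) follows from $\|m\|\le C$.

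Now take $\sigma_\ell=1/\ell$. Applying (5) to the tails of (4) shows that $G\in C^s$ depends continuously on the signs, in the product topology. Its law thus has compact support. For $d'=1$ the support is parallel to $\mathcal K_\mu$.

The kernels that satisfy (6) for some constant and all large $\ell$ form an $F_\sigma$ set. This set contains $k^0+G$ almost surely for every $k^0\in C^s$, so its complement is shy. On this set the preceding choice of $\ell$ loses only a logarithmic factor, which gives every smaller exponent.

**Part III.** Let $k\in C^s$ be arbitrary, let $h$ be dyadic, and put $N=h^{-d}$. The operator $K^{(N/2)}$ of Lemma C.1 vanishes on a subspace of $\mathrm{span}\,B_h$ of dimension at least $N/2$. Some vector $e$ in an orthonormal basis of that subspace satisfies
$$\|Ke\|^2\le\frac2N\|K-K^{(N/2)}\|_{\rm HS}^2\le Ch^{2\beta}.$$
By (3), $m=ch^\alpha e$ has $\|m\|_\alpha\le1$. It also has $\|m\|=ch^\alpha$ and $\|Km\|\le Ch^{\alpha+\beta}$. Letting $h\to0$ proves (iii). ∎

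### A.2 Proof of Theorem 3.1

Let $e_j$ be the Legendre polynomial of degree $j$ on $[0,1]$. An affine $\varphi$ has $K^*\varphi\in\mathrm{span}\{1,\mu\}$. Hence every kernel with a solution belongs, for some $j\ge2$, to
$$\mathcal S_j=\{k\in\mathcal K_\mu:\ K^*\varphi=g\text{ for some }\varphi\text{ with }\langle\varphi,e_j\rangle\ne0\}.$$
Restricting to $\|\varphi\|\le M$ and $|\langle\varphi,e_j\rangle|\ge1/M$ gives a closed set, by weak compactness. So $\mathcal S_j$ is Borel, and it suffices to show that it is shy.

With independent vectors $\xi_\ell$ of random signs, put
$$\zeta(x)=\sum_{\ell\ge1}\ell^{-1}2^{-\ell s}2^{-\ell d/2}\,\xi_\ell^\top B_{2^{-\ell}}(x).$$
As in Part II above, the law of $\zeta(x)e_j(y)$ has compact support parallel to $\mathcal K_\mu$. Fix $k\in\mathcal K_\mu$. If $k+\zeta e_j\in\mathcal S_j$, then $K^*\varphi+\langle\varphi,e_j\rangle\zeta=g$ with a nonzero coefficient of $\zeta$. Thus, for some integer $M$,
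$$\zeta\in\mathcal W_M:=\{K^*\varphi:\|\varphi\|\le M\}+\mathbb Rg.$$

Fix $M$ and a large $\ell$, and let $N=2^{\ell d}$. By Lemma C.1 with $q=1$ and $r=N/4$, the set $\mathcal W_M$ lies within distance $C_kMN^{-s}$ of a subspace $W$ of dimension at most $N/2$. Let $Sm=\int B_{2^{-\ell}}m$, and let $P$ project $\mathbb R^N$ onto $(SW)^\perp$.

On the event $\zeta\in\mathcal W_M$ we have $|PS\zeta|\le C_kMN^{-s}$. Conditionally on the other levels, this reads
$$|P\xi_\ell-w|\le C_kM\,\ell\,2^{-\ell(d-1)s}\sqrt N$$
for a fixed vector $w$. Since $d\ge2$, the right side is eventually below $\sqrt N/3$. By (F3), $\mathbb P(\zeta\in\mathcal W_M)\le2e^{-cN}$ for all large $\ell$, so this probability is zero. A union over $M$ finishes the proof. ∎

## B Proof of the Main Results

### B.1 Proof of Theorem 5.1

Work on the event that (6) holds for all four kernels at the chosen level. It has the stated probability and does not depend on $(u,m)$. Fix $(a,z)$ and drop the subscripts. Since $R\perp Y\mid(X,A,Z)$,
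$$r(\rho'):=\mathbb E\,\hat r(\rho')=K_\ell(u\rho'-m)=K_\ell\big(u(\rho'-\rho)\big).$$

Let $\kappa_x\in H^\alpha$ represent evaluation at $x$, and let $\Omega=\sup_{\|\rho'\|_\alpha\le L'}|\hat r(\rho')-r(\rho')|$. Then
$$\Omega\le L'\big\|(\mathbb E_T-\mathbb E)[1_{az}R\,\Psi_\ell(Y)\otimes\kappa_X]\big\|_{\rm HS}+\big|(\mathbb E_T-\mathbb E)[1_{az}(1-R)\Psi_\ell(Y)]\big|.$$
Both terms are centered means of i.i.d. Hilbert space vectors with squared norm at most $CJ_\ell$. Hence $\mathbb E\Omega^2\le Ch^{-d}/T$.

Since $\hat\rho$ is a minimizer and $r(\rho)=0$, we have $|r(\hat\rho)|\le2\Omega$. By (F2), $\|u(\hat\rho-\rho)\|_\alpha\le C$. Applying (6) to this function and using $u\ge1/L$ gives
$$\mathbb E\|\hat\rho-\rho\|^2\le C\sigma^{-2}\big(h^{-2\beta-d}/T+h^{2\alpha}\big)\le C\sigma^{-2}T^{-2\gamma}.\tag{12}$$

Before clipping, $\hat u$ and $\hat v$ have integrated variance at most $Ch^{-d}/T$. By (F1) and (F2), their squared bias is at most $Ch^{2\alpha}$. Clipping does not increase the error, so both mean squared errors are at most $CT^{-2\gamma}$.

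All arguments of the polynomial (8) and their estimates are uniformly bounded. Thus $\mathbb E\|\hat\Delta-\Delta\|\le C\sigma^{-1}T^{-\gamma}$. Wherever $\hat\pi$ is suboptimal, $|\tau|\le C|\Delta|\le C|\hat\Delta-\Delta|$. Integrating against $\tilde p$ and applying the Cauchy–Schwarz inequality proves the theorem. ∎

### B.2 Proof of Theorem 5.2

Take $N$, $\delta$ and $w_\omega$ from Lemma C.2 for the cube $Q$. Replace $(m_{11},m_{01})$ by $(m_{11}+w_\omega,\,m_{01}-w_\omega)$. This leaves $k$, $u$ and $t_z$ unchanged, and replaces $p_1$ by $p_1^\omega=p_1+w_\omega/t_1$.

By (3), $\|w_\omega\|_\alpha\le Cc_0$, and $\sup|w_\omega|\le C\delta\to0$. So for small $c_0$ and large $T$, these instances belong to $\mathcal I_{2L}(k)$.

The observed laws $P_\omega$ differ only on $\{R=0,Z=1\}$. There the reward has sub-densities $K_{11}(m_{11}+w_\omega)$ and $K_{01}(m_{01}-w_\omega)$, both bounded below by a positive constant. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
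$$\mathrm{KL}(P_\omega\|P_{\omega'})\le C\sum_a\|K_{a1}(w_\omega-w_{\omega'})\|^2.$$
By Lemma C.1, the stacked operator $(K_{01},K_{11})$ satisfies (15). So Lemma C.2 applies.

By (2), on $Q$,
$$\tau_\omega=\frac{w_\omega\,(\mu_{11}-\mu_{01})}{t_1(p_1^\omega-p_0)}.$$
The continuous function $\mu_{11}-\mu_{01}$ has constant sign on $Q$. The set $Q_i=\{b_i\ge\frac12\max b_i\}$ has measure at least $c/N$. On it, $|\tau_\omega|\ge c\delta$, and the two values of $\omega_i$ make opposite actions optimal.

Given $\hat\pi$, let $\hat\omega_i$ be a sign whose optimal action receives average probability at least $1/2$ on $Q_i$. Then
$$\mathrm{SubOpt}(\hat\pi)\ge\frac{c\delta}N\,\#\{i:\hat\omega_i\ne\omega_i\}.$$
By Lemma C.2, the average risk over $\omega$ is at least $c\delta\asymp T^{-\gamma}$. ∎

### B.3 Proof of Theorem 6.2

Fix $x$, write $p(a\mid z)$ for the true first stage at $x$, and define
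$$\kappa(x)=\inf_{\theta\in\Theta\setminus\{\theta_x\}}\frac{|M_x(\theta)|}{|\theta-\theta_x|}.$$

**Part I: one alternative.** For fixed $\theta$, the coordinate $M_x^j(\theta)$ is a deterministic number plus
$$\sigma \exp(i\nu_jf(x,0))\sum_{a,z}(2z-1)\lambda_{az}\eta^j_{az},\qquad\lambda_{az}=\frac{\bar p(a\mid z)}{p(a\mid z)}\exp\big(-i\nu_j(\bar\tau_a-\tau_a)\big).$$
The sum is a complex linear functional on $E$ with norm $\varrho=\min_{w\in\mathbb C}|\lambda-w\mathbf1|$.

Let $w$ be the minimizer. Every ratio $\bar p/p=|\lambda_{az}|$ is within $\varrho$ of $|w|$. These ratios average to one under $p(\cdot\mid z)$, so $|\bar p/p-1|\le2\varrho$. Since $\lambda_{00}$ is itself such a ratio, $|w-1|\le3\varrho$. It follows that
$$\big|\exp\big(-i\nu_j(\bar\tau_a-\tau_a)\big)-1\big|\le2\varrho+\varrho+3\varrho.$$
The left side is at least $|\bar\tau_a-\tau_a|/\pi$, because $\nu_j\in[1/2,1]$ and $|\bar\tau_a-\tau_a|\le2$. Hence $\varrho\ge c|\theta-\theta_x|$.

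A functional of norm $\varrho$, evaluated at a uniform point of the unit ball of $E$, has planar density at most $C\varrho^{-2}$. Independence over $j$ gives
$$\mathbb P\big(|M_x(\theta)|\le\varepsilon|\theta-\theta_x|\big)\le(C\varepsilon/\sigma)^{2D}.\tag{13}$$

**Part II: all alternatives.** Write $\theta=\theta_x+r\omega$ with $r>0$ and $|\omega|=1$. Since $M_x(\theta_x)=0$,
$$M_x(\theta)/r=\int_0^1\nabla M_x(\theta_x+tr\omega)\,\omega\,dt.$$
As $|\chi^j_{az}|\le1$, the first two derivatives of $M_x$ are bounded. So this expression is $C$-Lipschitz in $(r,\omega)$.

The admissible pairs form a deterministic subset of $(0,C]\times\mathbb S^{D-1}$. For $\varepsilon\le1$ this subset contains an $\varepsilon$-net of size at most $C\varepsilon^{-D}$. If $\kappa(x)\le\varepsilon$, some net point has $|M_x|/r\le C\varepsilon$. By (13),
$$\mathbb P(\kappa(x)\le\varepsilon)\le C(\varepsilon/\sigma^2)^D.$$
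Since $D\ge3$, integrating the tail yields
$$\mathbb E\,\kappa(x)^{-2}\le C\sigma^{-4}\quad\text{for every }x.\tag{14}$$
Fubini's theorem now gives the uniqueness claim.

**Part III: sub-optimality.** Let $\mathrm{err}(x)=\sum_{a,z}|\hat\chi_{az}(x)-\chi_{az}(x)|$. Then $|\hat M_x-M_x|\le\mathrm{err}(x)$ on $\Theta$, so
$$\kappa(x)|\hat\theta_x-\theta_x|\le|M_x(\hat\theta_x)|\le|\hat M_x(\theta_x)|+\mathrm{err}(x)\le2\,\mathrm{err}(x).$$
The loss at $x$ is at most $2|\hat\theta_x-\theta_x|\le4\,\mathrm{err}(x)/\kappa(x)$. Apply the Cauchy–Schwarz inequality jointly over the perturbation, the data and $x$:
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le4\sum_{a,z}\Big(\int\mathbb E[\kappa^{-2}]\Big(\frac{d\tilde p}{du_{az}}\Big)^2du_{az}\Big)^{1/2}\mathcal E_{az}.$$
Now use (14). ∎

### B.4 Proof of Corollary 7.1

For the upper bound, choose $\ell$ as in Algorithm 1. Let $\hat g$ minimize $|\mathbb E_T[(g'(X)-Y)\Psi_\ell(Z)]|$ over $\|g'\|_\alpha\le L$. The population residual is $K_\ell(u(g'-g))$. Since $\mathbb EY^2\le L$, the uniform deviation again has second moment at most $Ch^{-d}/T$. The derivation of (12) therefore applies, and almost surely (6) holds at all large levels.

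For the lower bound, let $k$ be either kernel and take $w_\omega$ from Lemma C.2 with $Q=[0,1]^d$. Put $g_\omega=w_\omega/u$. As in Chen and Reiss (2011), let $Y$ equal $\mathbb E[g_\omega(X)\mid Z]$ plus independent standard Gaussian noise. These laws are admissible for small $c_0$.

The conditional mean is $Kw_\omega/Ku$, and $Ku\ge1/(2L)$. Hence $\mathrm{KL}(P_\omega\|P_{\omega'})\le L\|K(w_\omega-w_{\omega'})\|^2$. With $\hat\omega_i=\mathrm{sign}\langle u\hat g,b_i\rangle$, Bessel's inequality gives
$$\|\hat g-g_\omega\|^2\ge\frac{c\delta^2}N\,\#\{i:\hat\omega_i\ne\omega_i\}.$$
Lemma C.2 finishes the proof. ∎

## C Technical Results

We use four published facts.

**(F1)** For $\alpha>0$, the $L^2$ distance from $m$ to the piecewise polynomials of degree $\lceil\alpha\rceil$ on cubes of side $h$ is at most $Ch^\alpha\|m\|_\alpha$ (Dupont and Scott, 1980).

**(F2)** For $\alpha>d/2$, $H^\alpha$ embeds continuously in the continuous functions, and $\|vw\|_\alpha\le C\|v\|_\alpha\|w\|_\alpha$. Also $\|1/u\|_\alpha$ is bounded in terms of $\|u\|_\alpha$ and $\inf u>0$ (Runst and Sickel, 1996).

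**(F3)** A $J\times N$ matrix of independent random signs has norm at most $C(\sqrt J+\sqrt N)$ with probability at least $1-2e^{-J}$ (Vershynin, 2018, Theorem 4.4.5). Next, let $\xi$ have independent, centered, variance-one coordinates with bounded sub-Gaussian norms, and let $P$ be an orthogonal projection of rank $r$. Then $\mathbb P(|P\xi-w|<\sqrt r/2)\le2e^{-cr}$ for every $w$ (Rudelson and Vershynin, 2013, Corollary 2.4).

**(F4)** For i.i.d. data with responses in $[-1,1]$ and any finite-dimensional linear space $V$ of predictors, there is an estimator whose expected squared risk exceeds the best risk in $V$ by at most $C\dim V/T$ (Forster and Warmuth, 2002).

**Lemma C.1 (Finite-rank approximation).** If $\|k\|_{C^s}\le L$, then for every integer $r\ge0$ there is an operator $K^{(r)}$ of rank at most $r$ with
$$\|K-K^{(r)}\|_{\rm HS}\le C(1+r)^{-s/q}.\tag{15}$$

*Proof.* One of the variables $x,y$ has dimension $q$. Split its domain into $M^q$ equal cubes. On each cube, replace $k$ by its Taylor polynomial of degree $\lfloor s\rfloor$ in that variable. The uniform error is at most $CM^{-s}$ and the rank is at most $CM^q$. Take $M$ as large as the rank constraint permits, and use the zero operator if no $M\ge1$ does. ∎

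**Lemma C.2 (Information bound).** Let $K$ map $L^2([0,1]^d)$ to a Hilbert space and satisfy (15). Take a dyadic $h\asymp T^{-1/(2\alpha+2\beta+d)}$, and let $b_1,\dots,b_N$ be the entries of $B_h$ supported in a fixed dyadic cube $Q$. Put
$$\delta=c_0h^\alpha,\qquad w_\omega=\delta N^{-1/2}\sum_i\omega_ib_i,$$
with $\omega$ uniform on $\{\pm1\}^N$. Suppose that laws $P_\omega$ satisfy $\mathrm{KL}(P_\omega\|P_{\omega'})\le C\|K(w_\omega-w_{\omega'})\|^2$. If $c_0$ is small and $T$ is large, every estimator of $\omega$ from data $\mathcal D\sim P_\omega^{\otimes T}$ makes at least $N/4$ coordinate errors in expectation.

*Proof.* The covariance operator of $Kw_\omega$ is $(\delta^2/N)K\Pi K^*$, where $\Pi$ projects onto the span of the $b_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with eigenvectors $e_j$. By the Eckart–Young theorem and (15),
$$\sum_{i>j}\lambda_i\le C\frac{\delta^2}N(1+j)^{-2s/q},\qquad\text{hence}\qquad\lambda_j\le\frac2j\sum_{i>\lfloor j/2\rfloor}\lambda_i\le C\frac{\delta^2}Nj^{-1-2s/q}.$$

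Let $r=\lceil\varepsilon N\rceil$ for a small constant $\varepsilon$. We have $T\delta^2/N\asymp c_0^2N^{1+2s/q}$. So we can take $c_0$, depending on $\varepsilon$, small enough that $T\delta^2/N\le r^{1+2s/q}$. Then, with $C$ independent of $\varepsilon$,
$$T\sum_{j>r}\lambda_j\le Cr,\qquad T\lambda_j\le C(r/j)^{1+2s/q}.$$

Let $\Gamma$ list the integers $\lfloor\sqrt T\langle Kw_\omega,e_j\rangle\rfloor$ for $j\le r$. An integer variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$. Therefore
$$H(\Gamma)\le C\sum_{j\le r}\big(1+\log(r/j)\big)\le Cr.$$

Let $\omega'$ be a conditionally independent copy of $\omega$ given $\Gamma$. The first $r$ coordinates of $Kw_\omega$ and $Kw_{\omega'}$ differ by at most $T^{-1/2}$ each. Convexity of the divergence gives
$$I(\omega;\mathcal D\mid\Gamma)\le T\,\mathbb E\,\mathrm{KL}(P_\omega\|P_{\omega'})\le CT\Big(\frac rT+4\sum_{j>r}\lambda_j\Big)\le Cr.$$
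Thus $I(\omega;\mathcal D)\le H(\Gamma)+I(\omega;\mathcal D\mid\Gamma)\le Cr$. This is at most $N/8$ for small $\varepsilon$ and large $T$.

Finally, let $\bar e$ be the expected fraction of errors and $H_2$ the binary entropy. Independence of the signs, Fano's inequality for each sign, and concavity of $H_2$ give $I(\omega;\mathcal D)\ge N(\log2-H_2(\bar e))$. Since $\log2-H_2(1/4)>1/8$, we conclude that $\bar e\ge1/4$. ∎
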